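# Metzler Coordinates for Interval Prediction of Gaussian Random Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The enhanced interval predictor used by Leurent, Efimov and Maillard for robust adaptive control requires a constant change of coordinates that makes the nominal state matrix Metzler. We ask how often one exists. For a $p\times p$ matrix with independent $\mathcal N(0,1/p)$ entries, we prove that the probability is $\exp(-p^{1/4+o(1)})$. The probability of similarity to a nonnegative matrix, which is the discrete-time requirement, is $\exp(-p^{1/3+o(1)})$. First, the logarithm of the characteristic polynomial is approximated near the spectral edge by a Gaussian series. Second, Metzler matrices are shown to produce few such functions. Third, a realization is designed that attains the same exponents. As a by-product, for any $\alpha>0$, appending a fixed block of order at most $p^\alpha$ and spectral radius $1+o(1)$ makes the Gaussian matrix similar to a nonnegative one with probability tending to one.

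## I. Introduction

Interval predictors enclose the trajectories of an uncertain system by exploiting monotonicity. For linear dynamics this calls for a Metzler state matrix, that is, one with nonnegative off-diagonal entries. The predictive controller of [1], built on the predictor of [2], therefore assumes that the nominal matrix $A_0$ is similar to a Metzler matrix. An observer can enforce this by placing its poles [3], but a predictor has no output injection. The alternatives include a preliminary feedback [1], time-varying coordinates [4] and additional states [5], [6].

The assumption is described in [1] as one that frequently holds, with diagonalizable matrices as an example. That example is valid for diagonalization over $\mathbb R$, but complex spectra may or may not qualify. The goal of this work is to find how frequently the assumption holds for the standard model of an unstructured system, a matrix with independent Gaussian entries [7].

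Describing Metzler spectra is a form of the nonnegative inverse eigenvalue problem, for which no usable general criterion is known [8], [9]. The Boyle–Handelman theorem [10] and its constructive version [11] allow the dimension to grow, whereas here it is fixed. The volume cut out by the trace condition was computed for real spectra in [12]. We know of no study of our question, but some bounds follow from existing results:

- All eigenvalues are real with probability $2^{-p(p-1)/4}$ [13], which is a lower bound in the Metzler case.
- The rightmost eigenvalue is nonreal with probability tending to one [14], [15], so the probability tends to zero.

We determine the exponent of this decay: the probability is $\exp(-p^{1/4+o(1)})$ in the Metzler case and $\exp(-p^{1/3+o(1)})$ in the nonnegative case.

Informally, the exponents come from a balance. A real eigenvalue at distance $1/K$ beyond the unit disc has probability about $\exp(-p/K^2)$ (see [16] for deviations of this kind). It dominates the traces of powers larger than about $K$. For a nonnegative matrix, about $K$ traces remain to be made nonnegative. We find that negative diagonal entries reduce the effective number of constraints to $K^{2/3}$, and no further. Minimizing $p/K^2+K$ and $p/K^2+K^{2/3}$ gives the two exponents.

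The paper is organized as follows. Section II states the problem. Section III gives a quantitative version, near the unit circle, of the Gaussian limit in [17], by a martingale method in the spirit of [18]. Section IV contains a necessary condition and a sufficient condition for realizability. The former uses the loop expansion of a determinant [19] and Maurey's sampling argument [20]. The latter borrows from [21], [22] the idea of comparing a polynomial with products of factors $1-Q(z)$, where $Q$ has nonnegative coefficients. Section V proves the main result, and Section VI applies the construction to stable systems.

## Notation

We write $[n]=\{1,\dots,n\}$. Inequalities between matrices are entrywise, $\succeq$ is the semidefinite order, $|\cdot|$ is the Euclidean norm and $\|\cdot\|_F$ is the Frobenius norm.

A number $\delta\in(0,1/100]$ is fixed, $n$ is sufficiently large depending on $\delta$, and $L=\log n$. Positive constants $c,C$ depend at most on $\delta$ and may change from line to line.

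For a power series $\phi(z)=\sum_k\phi[k]z^k$, let $\|\phi\|_1=\sum_k|\phi[k]|$ and $\|\phi\|_\infty=\sup_{|z|\le1}|\phi(z)|$. For an integer interval $\mathcal I$, let $\phi_{\mathcal I}(z)=\sum_{k\in\mathcal I}\phi[k]z^k$. The usual bound on the Dirichlet kernel gives
$$\|\phi_{\mathcal I}\|_\infty\le CL\|\phi\|_\infty,\qquad \mathcal I\subset[n].\tag{1}$$
The logarithm of a series with constant term $1$ is the one that vanishes at $0$.

## II. Problem Statement

Consider a system $\dot x=A(\theta)x+Bu+D\omega$ with state $x\in\mathbb R^p$ and nominal matrix $A_0$. The enhanced predictor of [1], [2] needs the following hypothesis.

**Assumption 1** ([1, Assumption 4]). *The matrix $A_0$ is similar over $\mathbb R$ to a Metzler matrix.*

This property is invariant under $A_0\mapsto sA_0-rI$ for $s>0$ and $r\in\mathbb R$. Let $G_p$ be a $p\times p$ matrix with independent $\mathcal N(0,1/p)$ entries, and put
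$$\pi_p^{M}=\mathbb P(G_p\text{ is similar to a Metzler matrix}),$$
$$\pi_p^{+}=\mathbb P(G_p\text{ is similar to a nonnegative matrix}).$$
Both events are semialgebraic, hence measurable. For $p=2$, Assumption 1 means that the spectrum is real, so $\pi_2^M=2^{-1/2}$ by [13].

### A. Problem

We seek the decay of $\pi_p^M$ and $\pi_p^+$ as $p\to\infty$. To treat both together, set
$$\gamma=\tfrac23\ \text{(Metzler case)},\qquad \gamma=1\ \text{(nonnegative case)},\qquad a=\frac{\gamma}{2+\gamma}.$$
Thus $a=1/4$ and $a=1/3$, respectively. A matrix is called *admissible* if it is Metzler in the first case, or nonnegative in the second.

## III. Determinant Estimation

Let $K$ be an integer with $n^\delta\le K\le n^{2/5}$, and define
$$f(z)=\det(I-ze^{-3/K}G_n),\qquad F=-\log f,\qquad \Sigma(z)=\sum_{k=1}^{2K}\frac{z^k}{k}.\tag{2}$$

Reduce $G_n$ to upper Hessenberg form by successive Householder reflections. Each reflection depends only on the column being reduced, so the resulting entries are independent. They are $\mathcal N(0,1/n)$ on and above the diagonal. The subdiagonal is $\beta_{n-1},\dots,\beta_1>0$, with $n\beta_j^2\sim\chi_j^2$.

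Let $f_m$ be the determinant in (2) for the trailing $m\times m$ block, with $f_0=1$. Write the first row of that block as $g_m/\sqrt n$, where $g_m\in\mathbb R^m$. Expansion along this row gives
$$f_m=f_{m-1}-\sum_{k=1}^m g_{m,k}b_{m,k}z^kf_{m-k},\qquad b_{m,k}=\frac{e^{-3k/K}}{\sqrt n}\prod_{j=m-k+1}^{m-1}\beta_j.\tag{3}$$
Put $\sigma_k^2=\sum_{m=k}^n b_{m,k}^2$. Call $\beta$ *regular* if
$$\Big|\sum_{j\in\mathcal I}(\beta_j^2-j/n)\Big|\le\sqrt{|\mathcal I|/K}$$
for every interval $\mathcal I\subset[n-1]$.

**Lemma 1.** *The vector $\beta$ is regular with probability at least $1-e^{-cn/K}$. If it is regular, then*
$$b_{m,k}^2\le\frac Cn e^{-5k/K-k(n-m)/n},\qquad \sigma_k^2\le\frac Ck e^{-5k/K},\tag{4}$$
*and $\sigma_k^2\ge c/k$ for $k\le2K$.*

*Proof.* Use $\mathbb P(|\chi_N^2-N|>t)\le2e^{-c\min\{t^2/N,t\}}$ with $N\le n|\mathcal I|$ and $t=n\sqrt{|\mathcal I|/K}$, and take a union bound. The first inequality in (4) follows from $x\le e^{x-1}$, and the second by summing over $m$.

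Now let $k\le2K$ and $m\ge n-n/(4k)$. The indices in the product (3) satisfy $1-j/n\le1/(3k)$. Hence $\beta_j^2\ge1/2$, and both $|\sum(\beta_j^2-1)|$ and $\sum(\beta_j^2-1)^2$ are at most $C$. Since $\log x\ge x-1-(x-1)^2$ for $x\ge1/2$, we get $b_{m,k}^2\ge c/n$. There are at least $n/(4k)$ such $m$. ∎

Fix a regular $\beta$ and a number $0\le S\le\sqrt n/(KL)$. Let $\mathbb P_S$ be the law under which the $g_{m,k}$ are independent $\mathcal N(\mu_{m,k},1)$, where $\mu_{m,k}=Sb_{m,k}/(k\sigma_k^2)$ for $k\le2K$ and $\mu_{m,k}=0$ otherwise. The true conditional law is $\mathbb P_0$. By Lemma 1,
$$|\mu_m|^2\le CS^2K/n\le1/K,\qquad |\mu|^2:=\sum_m|\mu_m|^2\le CS^2L.\tag{5}$$

Let $\mathcal H$ be the Hilbert space of real power series with norm $\|\phi\|_{\mathcal H}^2=\sum_k\phi[k]^2e^{2k/K}$. This is the mean square of $|\phi|$ on the circle $|z|=e^{1/K}$. Evaluation at a point of the closed unit disc has norm at most $C\sqrt K$ on $\mathcal H$.

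**Proposition 1.** *Let $n^{\delta}K/\sqrt n\le\varepsilon\le n^{-\delta}$, and put $T=\varepsilon^2n/K^2$ and $\kappa=\varepsilon L^3/\sqrt K$. With $\mathbb P_S$-probability at least $1-e^{-cT}$, the polynomial $f$ has no zero in the closed unit disc, and*
$$F=S\Sigma+\bar F+\Xi+E_0+E_1+E_2,\tag{6}$$
$$\|E_1\|_{\mathcal H}\le\kappa S,\qquad\|E_2\|_\infty\le CL(\varepsilon+K^{-1/2}).$$
*Here $\bar F=\frac12\sum_k\sigma_k^2z^{2k}$, and $\Xi=\sum_k\sigma_k\xi_kz^k$ with independent standard Gaussian $\xi_k$. The series $\Xi$ and $E_0$ are defined on the whole probability space, and every fixed bounded real functional $\Lambda$ on $\mathcal H$ satisfies*
$$\mathbb E_S\,e^{\Lambda E_0}\le e^{\kappa^2\|\Lambda\|^2/2}.\tag{7}$$

*Proof.* *1) Ratios of determinants.* Let $\mathbb D_m$ be the closed disc of radius $e^{(2-m/(n+1))/K}$, for $0\le m\le n+1$. Let $\mathcal E_m$ be the event that, for all $j\le m$, the polynomial $f_j$ has no zero in $\mathbb D_j$ and
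$$|\log f_j-\log f_{j-k}|\le\varepsilon\sqrt{k/K}\quad\text{on }\mathbb D_j,\qquad k\le\min\{j,K\}.$$
Set $R_{m,k}=f_{m-k}/f_{m-1}$ on $\mathcal E_{m-1}$, and $R_{m,k}=1$ otherwise. These functions depend only on $g_1,\dots,g_{m-1}$, and $R_{m,1}=1$. Cutting long ranges of indices into pieces of length at most $K$ gives, on $\mathbb D_{m-1}$ and for $k'\le k$,
$$|R_{m,k}|\le Ce^{k/(8K)},\qquad |R_{m,k}-R_{m,k'}|\le C\varepsilon\min\Big\{1,\sqrt{\tfrac{k-k'}K}\Big\}e^{k/(4K)}.\tag{8}$$

Put
$$v_{m,k}=b_{m,k}z^kR_{m,k},\qquad X_m=\sum_kv_{m,k}g_{m,k},\qquad Y_m=\sum_kv_{m,k}(g_{m,k}-\mu_{m,k}).$$
On $\mathcal E_{m-1}$, equation (3) reads $f_m=f_{m-1}(1-X_m)$. By (4) and (8), $|v_m|\le\bar v_m$ for deterministic numbers satisfying
$$\bar v_m^2\le CK/n,\qquad\sum_m\bar v_m^2\le CL.\tag{9}$$

For fixed $z$, the $Y_m$ are conditionally centered Gaussian. A sum of $k\le K$ consecutive terms therefore exceeds $\frac\varepsilon4\sqrt{k/K}$ in modulus with probability at most $4e^{-cT}$. By (5), the corresponding sum of $|X_m-Y_m|$ is at most $Ck/\sqrt n=o(\varepsilon\sqrt{k/K})$.

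Except with probability $e^{-n}$, all $|g_m|\le n$. Then $|X_m|,|Y_m|\le n$ on $\mathbb D_{m-1}$, and by Cauchy's estimate both functions are $n^3$-Lipschitz on $\mathbb D_m$. Since $T\ge n^{2\delta}$, we may take a union bound over nets of mesh $n^{-10}$. With probability at least $1-e^{-cT}$, it yields
$$\Big|\sum_{j=m-k+1}^mX_j\Big|\le\frac\varepsilon2\sqrt{k/K}\quad\text{on }\mathbb D_m$$
for all $m$ and $k\le\min\{m,K\}$. In particular $|X_m|\le\varepsilon/(2\sqrt K)$. As $|\log(1-x)+x|\le|x|^2$ for $|x|\le1/2$, induction shows that every $\mathcal E_m$ holds. Hence, on the unit disc,
$$F=\sum_mX_m+\frac12\sum_mX_m^2+O\Big(\varepsilon\sum_m|X_m|^2\Big).\tag{10}$$

*2) The quadratic terms.* After conditional centering, $|Y_m|^2$ and the real and imaginary parts of $Y_m^2$ have moment generating functions at most $e^{Ct^2\bar v_m^4}$ for $|t|\le c/\bar v_m^2$. By (9), each centered sum exceeds $\varepsilon$ in modulus with probability at most
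$$2\exp\big(-c\min\{\varepsilon^2n/(KL),\ \varepsilon n/K\}\big)\le2e^{-cT}.$$
The same nets make this uniform in $z$. The conditional mean of $Y_m^2$ is $\sum_kb_{m,k}^2z^{2k}R_{m,k}^2$. Thus (4), (8) and (9) give
$$\sum_m|Y_m|^2\le CL,\qquad\sum_mY_m^2=2\bar F+O(\varepsilon L).$$
Also $\sum_m|X_m-Y_m|^2\le CL/K$. By Cauchy–Schwarz, the last two terms of (10) equal $\bar F+E_2$, with the stated bound on $E_2$.

*3) The linear term.* Define $\mathcal T_m:\mathbb R^m\to\mathcal H$ by $\mathcal T_mx=\sum_kx_kb_{m,k}z^k(R_{m,k}-1)$. Then $\sum_mX_m=S\Sigma+\Xi+E_0+E_1$, where
$$\sigma_k\xi_k=\sum_mb_{m,k}(g_{m,k}-\mu_{m,k}),\qquad E_0=\sum_m\mathcal T_m(g_m-\mu_m),\qquad E_1=\sum_m\mathcal T_m\mu_m.$$

To bound $\mathcal T_m$, put $k(l)=1+2^l\lfloor(k-1)/2^l\rfloor$ and telescope:
$$R_{m,k}-1=\sum_{l\ge0}(R_{m,k(l)}-R_{m,k(l+1)}).$$
The $l$-th difference is independent of $k$ on each block $i2^l<k\le(i+1)2^l$, and it vanishes for $i=0$. By (4) and (8), the contribution of such a block to $\mathcal T_mx$ has norm at most
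$$C\varepsilon\Big(\frac{2^l}{Kn}e^{-i2^l(n-m)/n}\Big)^{1/2}|x_{\rm block}|.$$
Each index belongs to at most $CL$ blocks. By Cauchy–Schwarz,
$$\|\mathcal T_m\|^2\le t_m^2:=CL\varepsilon^2\sum_{l\ge0}\ \sum_{1\le i\le n/2^l}\frac{2^l}{Kn}e^{-i2^l(n-m)/n}.$$
Summing first over $m$ gives $\sum_mt_m^2\le C\varepsilon^2L^3/K$. The bound on $E_1$ now follows from (5). Inequality (7) follows by taking successive conditional expectations. ∎

**Corollary 1.** *Suppose also that $\varepsilon S\le1$. With $\mathbb P_S$-probability $1-o(1)$, uniformly over regular $\beta$, the polynomial $f$ has no zero in the closed unit disc and $\nu=F-S\Sigma$ satisfies*
$$\|\nu\|_\infty\le L^4,\qquad|\nu_{\mathcal I}(1)|\le L^4\Big(\sqrt{|\mathcal I|/\min\mathcal I}+\varepsilon\Big)$$
*for all intervals $\mathcal I\subset[K]$.*

*Proof.* We treat the terms of (6) separately. For $\bar F$ use (4), for $E_1$ use $\|E_1\|_{\mathcal H}\le L^3/\sqrt K$, and for $E_2$ use (1).

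By (4) and (7), the interval sums of $\Xi$ and $E_0$ are sub-Gaussian with variance parameter $C|\mathcal I|/\min\mathcal I$. Their values on the unit disc are sub-Gaussian with variance parameter $CL$. Both series satisfy $\mathbb E_S\sum_kk|\phi[k]|\le n^2$, so they are $n^3$-Lipschitz with probability $1-o(1)$. A union bound at $L$ standard deviations, over all intervals and a net, completes the proof. ∎

## IV. Metzler Realization

The results of this section are deterministic.

### A. A necessary condition

In this subsection,
$$K=\lfloor n^{1/(2+\gamma)}\rfloor,\quad J=\lfloor n^{a-\delta}\rfloor,\quad V=n^{a/2-\delta},\quad z_j=e^{-(2+2\pi\mathrm ij)/K}\quad(j\in[J]).\tag{11}$$
The next statement shows that, under three scalar bounds, admissible matrices produce only $e^{o(J)}$ essentially different vectors of samples.

**Proposition 2.** *There is a set $\mathcal Y\subset\mathbb R^J$ with $\log|\mathcal Y|\le CV^2L^3$ and the following property. Let $M$ be admissible with spectral radius less than one, and let $F(z)=-\log\det(I-zM)$. If*
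$$|\operatorname{tr}M|\le V,\qquad\operatorname{tr}M^2\le V,\qquad F(1)\le V,\tag{12}$$
*then some $y\in\mathcal Y$ satisfies $|\operatorname{Re}F(z_j)-y_j|\le1/L$ for at least $0.8J$ indices $j$.*

*Proof.* We find points $s_j$, independent of $M$, with $\operatorname{Re}s_j\ge1/K$ and $|s_j|\le1$, such that
$$\operatorname{Re}F(z_j)=\int_{[0,\infty)}\operatorname{Re}e^{-ts_j}\,d\varpi(t)+o(1/L)\tag{13}$$
for at least $0.9J$ indices. Here $\varpi$ is a real measure of total variation at most $CV$.

If $M\ge0$, take $s_j=(2+2\pi\mathrm ij)/K$ and use $F(z)=\sum_k\operatorname{tr}(M^k)z^k/k$. Steps 1–3 prove (13) in the Metzler case.

*1) Removing the diagonal.* Put $d_i=-M_{ii}$ if $M_{ii}\le1/2$, and $d_i=0$ otherwise. Since $M$ is Metzler, $\sum M_{ii}^2\le\operatorname{tr}M^2$. Therefore
$$d_i\ge-\tfrac12,\qquad\sum d_i^2\le V,\qquad\Big|\sum d_i\Big|\le3V.$$
Let $D=\operatorname{diag}(d_i)$ and $\Pi=(I+D)^{-1}(M+D)\ge0$. The vector $v=(I-M)^{-1}\mathbf 1$ is positive and satisfies $\Pi v<v$, so $\Pi$ has spectral radius less than one. After a positive diagonal similarity we may assume that its spectral norm is less than one. Indeed, choose $u>0$ with $\Pi^\top u<u$, scale by $\sqrt{u_i/v_i}$, and apply the Schur test.

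With $\Phi(\lambda)=\operatorname{diag}\frac{1+d_i}{\lambda+d_i}$ and $U(\lambda)=\sum\log(1+d_i/\lambda)$, we have
$$\det(I-M/\lambda)=e^{U(\lambda)}\det(I-\Phi(\lambda)\Pi).\tag{14}$$
Taylor's formula in $d_i$ gives $|U|\le CV$ for $|\lambda-1|\le1/4$. In particular, $-\log\det(I-\Pi)\le CV$.

Put $\Theta=J/K$ and $\lambda_j=1/z_j$. By (11), $K\Theta^3=O(n^{-3\delta})$ and $V\Theta=O(n^{-2\delta})$. Cauchy's estimate gives $U(\lambda_j)=U(1)+O(V\Theta)$.

*2) Comparison with a positive delay system.* Substitute $\lambda+\Theta=(1+\Theta)e^s$, and let $s_j$ be the point near $0$ corresponding to $\lambda_j$. Since $|\lambda_j+\Theta|^2\ge(1+\Theta+2/K)^2-C\Theta^3$,
$$\operatorname{Re}s_j\ge1/K,\qquad|s_j|\le C\Theta,\qquad|s_j-s_{j'}|\ge c|j-j'|/K.\tag{15}$$
Define diagonal matrices $\Psi(s)$ and $W=\operatorname{diag}(w_i)$ as follows.

- If $d_i\le\Theta$, put $\Psi_i=\Phi_i$ and $w_i=0$. As a function of $s$, this is the Laplace transform of a geometric law on the positive integers.
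- If $d_i>\Theta$, put $\tau_i=(1+\Theta)/(1+d_i)$, $\Psi_i=e^{-\tau_is}$ and $w_i=\tau_i(1-\tau_i)$.

In the second case $\Psi_i/\Phi_i=\tau_ie^{(1-\tau_i)s}+(1-\tau_i)e^{-\tau_is}$. Thus $\Psi=(I+\Delta)\Phi$, where $\Delta$ is diagonal and $|\Delta_i|\le w_i|s|^2$ for $|s|\le1$. Moreover $\sum w_i\le\sum_{d_i>\Theta}d_i\le V/\Theta$. With $\mathcal G=(I-\Psi\Pi)^{-1}$,
$$\det(I-\Phi\Pi)=\det(I-\Psi\Pi)\,\frac{\det(I+\Delta\mathcal G)}{\det(I+\Delta)}.\tag{16}$$

Each $\Psi_i$ is the Laplace transform of a probability measure. Consequently
$$\ell(s)=-\log\det(I-\Psi(s)\Pi)=\sum_{k\ge1}\tfrac1k\operatorname{tr}(\Psi(s)\Pi)^k$$
is the Laplace transform of a positive measure of mass $\ell(0)\le CV$. Differentiation gives
$$-\ell'(s)=\sum_i(-\Psi_i'/\Psi_i)(\mathcal G_{ii}-1).$$
At $s=\Theta$ all summands are nonnegative, $-\Psi_i'/\Psi_i\ge w_i$, and $-\ell'(\Theta)\le\ell(0)/\Theta$. Hence $H(s)=W^{1/2}\mathcal G(s)W^{1/2}$ satisfies
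$$\operatorname{tr}H(\Theta)\le CV/\Theta.\tag{17}$$

*3) The comparison error.* For $\operatorname{Re}s>0$ the matrix $\Psi\Pi$ is a contraction, so $H+H^*\succeq0$. Let $H_{\rm s}$ and $H_{\rm a}$ be the symmetric and antisymmetric parts of $H(\Theta)$. The Herglotz representation gives
$$H(s)=H_{\rm a}+\int_{|\zeta|=1}\frac{\zeta+\omega(s)}{\zeta-\omega(s)}\,d\Omega(\zeta),\qquad\omega(s)=\frac{s-\Theta}{s+\Theta},$$
where $\Omega$ is a positive semidefinite matrix measure of total mass $H_{\rm s}$.

Use the norm $\|X\|_\diamond=\|X\|_F+\sum_i|X_{ii}|$, which is at most $2\operatorname{tr}X$ for $X\succeq0$. As $H(\Theta)$ has nonnegative entries, $\|H_{\rm a}\|_\diamond\le\|H_{\rm s}\|_\diamond$.

By (15), $1-|\omega(s_j)|\ge c/J$ and $|\omega(s_j)-\omega(s_{j'})|\ge c|j-j'|/J$. Therefore $\sum_j|\zeta-\omega(s_j)|^{-1}\le CJL$ whenever $|\zeta|=1$. Together with (17), this gives
$$\frac1J\sum_j|s_j|^2\|H(s_j)\|_\diamond\le CLV\Theta.$$

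Now $\det(I+\Delta\mathcal G)=\det(I+X)$ with $X=\operatorname{diag}(\Delta_i/w_i)H$, where $0/0=0$. By Markov's inequality, $\|X(s_j)\|_\diamond\le CLV\Theta$ for at least $0.9J$ indices. For these indices,
$$\big|\log|\det(I+X)|\big|\le|\operatorname{tr}X|+\|X\|_F^2\le CLV\Theta.$$
Also $\sum_i|\Delta_i(s_j)|\le CV\Theta$. Equations (14) and (16) yield
$$\operatorname{Re}F(z_j)=-U(1)+\operatorname{Re}\ell(s_j)+O(LV\Theta).$$
This is (13), with the constant represented by an atom at $t=0$.

*4) Counting.* The vector of integrals in (13) is the mean of a random vector $CV\varsigma(\operatorname{Re}e^{-ts_j})_j$, with $\varsigma\in\{0,\pm1\}$ and $t\ge0$. Average $N=\lceil(20CVL)^2\rceil$ independent copies. Some outcome has mean square error at most $(20L)^{-2}$ over the coordinates. Its error is then at most $1/(2L)$ on at least $0.9J$ coordinates.

Rounding each $t$ to the nearest point of $n^{-2}\mathbb Z\cap[0,n]$ changes the average by $O(Vn^{-2})$. Let $\mathcal Y$ consist of all such rounded averages. It has at most $(3n^3+3)^N$ elements. ∎

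### B. Design of a realization

In this subsection the parameters are
$$B=n^\delta,\qquad B^3\le K\le(nB^{-8})^{1/(2+\gamma)},\qquad S=B^3K^{\gamma/2},\qquad\eta=B^2/K,\tag{18}$$
with $K$ an integer. They satisfy $SK\le\sqrt n/B$.

**Proposition 3.** *Let $f$ be a real polynomial of degree at most $n$, with $f(0)=1$ and no zero in the closed unit disc. Suppose that $-\log f=S\Sigma+\nu$, where*
$$\|\nu\|_\infty\le B,\qquad|\nu_{\mathcal I}(1)|\le B\Big(\sqrt{|\mathcal I|/\min\mathcal I}+K^{-\gamma/2}\Big)\tag{19}$$
*for all intervals $\mathcal I\subset[K]$. Then, for every $\rho\in[1+2\eta,1+3\eta]$,*
$$\chi(\lambda)=(\lambda-\rho)\lambda^nf(1/\lambda)$$
*is the characteristic polynomial of an admissible upper Hessenberg matrix of order $n+1$ with unit subdiagonal.*

In the Metzler case, (19) allows many coefficients of $-\log f$ to be negative. We realize a smoothed version of $-\log f$ by nonnegative blocks. A chain of states with negative diagonal then accounts for the remainder.

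*Proof.* Put $d=K^{-1/3}$ in the Metzler case and $d=0$ in the nonnegative case.

*1) Smoothing.* Let $q=\lceil3/\delta\rceil$. For $l\geq0$ with $2^l\le K$, define
$$\mathcal I_l=[2^l,2^{l+1})\cap[K],\qquad w_l=\max\{1,\lfloor\sqrt{2^ld}/B\rfloor\},\qquad u_l(z)=\frac1{w_l}\sum_{i=0}^{w_l-1}z^i,$$
$$\tilde\nu=\sum_l\nu_{\mathcal I_l}\big(1-(1-u_l)^q\big).$$
The $l$-th term involves only powers in $[2^l,2^{l+2})\cap[2K]$. It is the product of $u_l\nu_{\mathcal I_l}$ and a polynomial of $\|\cdot\|_1$-norm at most $2^q$. By (19) and $2^l/w_l\le2BK^\gamma$, every coefficient of $u_l\nu_{\mathcal I_l}$ has modulus at most
$$B\big((w_l2^l)^{-1/2}+K^{-\gamma/2}/w_l\big)\le4B^2K^{\gamma/2}2^{-l}.$$
Hence $|\tilde\nu[k]|\le CS/(Bk)$.

*2) The first $n$ states.* Put
$$N=\lfloor n/(4K)\rfloor,\qquad n'=n-1-2KN-K\ge n/3,\qquad d'=Kd/n'.$$
The series $\phi=K\log(1+dz)+n'\log(1-d'z)$ has $\phi[1]=0$, and $|\phi[k]|\le2Kd^k/k=o(S/k)$ for $k\ge2$. Therefore
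$$Q=\frac1N\big(S\Sigma+\tilde\nu+\phi_{[2K]}\big)$$
has nonnegative coefficients and degree at most $2K$, and $\|Q\|_1\le CSL/N=o(1)$.

Let $M_0$ be the $n\times n$ matrix with ones along the whole subdiagonal and the following diagonal blocks, in order:

- the scalar $\rho_0=1+\eta$;
- $N$ companion blocks of order $2K$, with first row $(Q[1],\dots,Q[2K])$;
- $n'$ scalars $d'$;
- $K$ scalars $-d$.

All other entries are zero, so $M_0$ is admissible and upper Hessenberg. Its characteristic polynomial $\chi_0$ satisfies
$$\frac{\chi(\lambda)}{\chi_0(\lambda)}=\lambda\,\frac{\lambda-\rho}{\lambda-\rho_0}\,e^{h(1/\lambda)},\qquad h=h_1+h_2,\tag{20}$$
where
$$h_1=-N\big(\log(1-Q)+Q\big)-(\phi-\phi_{[2K]}),\qquad h_2=\tilde\nu-\nu.$$
By (1), (18) and (19),
$$\|h_1\|_1\le CS^2L^2K/n+CKd^{2K}\le1/K,\qquad\|h\|_\infty\le CL^2B.\tag{21}$$

*3) The last column.* Let $P_k$ and $t_k$ be the characteristic polynomials of the leading and trailing $k\times k$ blocks of $M_0$. For a Hessenberg matrix with unit subdiagonal, the standard basis vectors $e_j$ satisfy
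$$P_{j-1}(M_0)e_1=e_j,\qquad e_n^\top(\lambda I-M_0)^{-1}e_j=\frac{P_{j-1}}{\chi_0},\qquad e_j^\top(\lambda I-M_0)^{-1}e_1=\frac{t_{n-j}}{\chi_0}.$$
Write $\chi=(\lambda-x_0)\chi_0-\sum_{j=1}^nx_jP_{j-1}$ and $x=(x_1,\dots,x_n)^\top$. By the second identity,
$$M=\begin{bmatrix}M_0&x\\e_n^\top&x_0\end{bmatrix}$$
has characteristic polynomial $\chi$. By the first, $x=-\chi(M_0)e_1$. The third then gives
$$x_{n-k}=-\frac1{2\pi\mathrm i}\oint\frac{\chi}{\chi_0}\,t_k\,d\lambda,\qquad0\le k<n,\tag{22}$$
with integration over a large circle.

Since $w_0=1$, we have $h_2[1]=0$, and so $x_0=\rho-\rho_0-h_1[1]>0$. It remains to show that (22) is positive.

*4) The case $k>K/2$.* Move the contour to the unit circle. The only pole crossed is $\rho_0$, and it contributes
$$\rho_0(\rho-\rho_0)e^{h(1/\rho_0)}t_k(\rho_0)\ge\eta e^{-CL^2B}t_k(\rho_0).$$
The polynomial $t_k$ is a product of factors of the forms $\lambda+d$, $\lambda-d'$, $\lambda$ and $\lambda^{2K}(1-Q(1/\lambda))$, each positive at $\rho_0$. Since $d,\eta,\|Q\|_1=o(1)$ and $d'=o(\eta)$, comparison factor by factor gives
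$$|t_k(\lambda)|\le e^{-\eta k/2}t_k(\rho_0),\qquad|\lambda|=1.$$
The remaining integral thus has modulus at most $3e^{CL^2B-B^2/4}t_k(\rho_0)$, which is smaller than the contribution of the pole.

*5) The case $k\le K/2$.* Now $t_k=(\lambda+d)^k$. Substitute $\lambda+d=(1+d)/y$, so that
$$z=1/\lambda=\frac{y}{1+d-dy}.$$
By (22), we must show that the coefficient of $y^{k+1}$ in (20) is negative.

The series $z(y)$ has nonnegative coefficients with sum one, so $\|h_1\circ z\|_1\le1/K$. Next,
$$-h_2=(\nu-\nu_{[K]})+\sum_l\nu_{\mathcal I_l}(1-u_l)^q.$$
The first term is $O(y^{K+1})$, and the summands with $w_l=1$ vanish. For the other summands, let $|y|=1$ and $r=|1-y|$. Then
$$|z|^{-2}=1+d(1+d)r^2,\qquad|1-u_l(z)|\le w_l|1-z|\le2w_lr.$$
Each such summand therefore has modulus at most
$$KB\,e^{-2^ldr^2/4}(2w_lr)^q\le CKB\big(w_l/\sqrt{2^ld}\big)^q\le CKB^{1-q}.$$
By Cauchy's estimate, the first $K$ coefficients of $h_2\circ z$ have absolute sum at most $CLK^2B^{1-q}\le1/K$. Hence the first $K$ coefficients of $e^{h\circ z}-1$ have absolute sum at most $3/K$.

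Finally,
$$\lambda\frac{\lambda-\rho}{\lambda-\rho_0}=\frac{1+d}y-(d+\rho-\rho_0)-\sum_{j\ge1}v_jy^j,\qquad v_j=\rho_0(\rho-\rho_0)\frac{(\rho_0+d)^{j-1}}{(1+d)^j}.$$
The $v_j$ are increasing and at least $\eta/2$. The required coefficient is at most
$$-v_{k+1}+\frac3K\max\{2,v_{k+1}\},$$
which is negative because $\eta K=B^2\to\infty$. ∎

## V. Probability of Realization

We use the deflation formula of Edelman, Kostlan and Shub [23]. Let $\tilde G$ have order $n+1$ and independent $\mathcal N(0,1/n)$ entries. For every nonnegative measurable $\psi$,
$$\mathbb E\sum_{x\in\operatorname{spec}\tilde G\cap\mathbb R}\psi(x,\operatorname{spec}\tilde G\setminus\{x\})=c_n\int_{\mathbb R}e^{-nx^2/2}\,\mathbb E\big[|\det(xI-G_n)|\,\psi(x,\operatorname{spec}G_n)\big]dx.\tag{23}$$
Here $c_n=(n/2)^{(n+1)/2}/\Gamma(\frac{n+1}2)$, and $c_n\ge e^{n/2}$ for large $n$ by Stirling's formula.

We can now state the main result.

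**Theorem 1.** *For a $p\times p$ matrix with independent $\mathcal N(0,1/p)$ entries, as $p\to\infty$,*
$$\pi_p^M=\exp\big(-p^{1/4+o(1)}\big),\qquad\pi_p^+=\exp\big(-p^{1/3+o(1)}\big).$$

*Proof.* Write $\pi_p$ for either probability.

*1) Upper bound.* Take $n=p$ and the parameters (11). Condition on a regular $\beta$, and apply Proposition 1 with $S=0$ and $\varepsilon=n^{-\delta}$. Then $T\ge V^2$, $E_1=0$, $\|E_2\|_\infty\le1/L$ and $\|\bar F\|_\infty\le CL$.

The three quantities in (12) are $F'(0)$, $F''(0)$ and $F(1)$. By (4), (6) and (7), outside an event of probability $e^{-cV^2/L}$, the conclusion of Proposition 1 holds and all three have modulus at most $V$.

Since $J<K/2$, every $x\in\mathbb R^J$ satisfies
$$\sum_{k=1}^K\Big(\sum_{j=1}^Jx_j\cos\frac{2\pi jk}K\Big)^2=\frac K2|x|^2.\tag{24}$$
Thus each of the $2^J$ functionals $\phi\mapsto\sum_j\pm\operatorname{Re}\phi(z_j)$ has norm at most $C\sqrt{KJ}$ on $\mathcal H$. By (7),
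$$\mathbb P_0\Big(\sum_j|\operatorname{Re}E_0(z_j)|>\frac J{10L}\Big)\le2^J\exp\Big(-\frac{cJ}{\varepsilon^2L^8}\Big)\le e^{-J}.$$
Outside this event, $|\operatorname{Re}E_0(z_j)|\le1/L$ for at least $0.9J$ indices.

Suppose that neither exceptional event occurs and that $G_n$ is similar to an admissible matrix. By Proposition 2, some $y\in\mathcal Y$ satisfies
$$|\operatorname{Re}\Xi(z_j)+\operatorname{Re}\bar F(z_j)-y_j|\le3/L\tag{25}$$
for at least $J/2$ indices.

By (24) and Lemma 1, the Gaussian vector $(\operatorname{Re}\Xi(z_j))_j$ has covariance $\succeq cI$. Any $k$ of its coordinates therefore have joint density at most $C^k$. Given $\beta$, the series $\bar F$ is deterministic, and $\log|\mathcal Y|=o(J)$. So the event (25) has probability at most
$$|\mathcal Y|\,2^J(C/L)^{J/2}\le e^{-J}.$$
Adding the exceptional probabilities, including that of an irregular $\beta$, gives $\pi_n\le\exp(-n^{a-3\delta})$.

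*2) Lower bound.* Take $n=p-1$, $K=\lfloor n^{1/(2+\gamma)}B^{-3}\rfloor$ and the remaining parameters from (18). Let $\mathcal A$ be the event that the polynomial (2) satisfies the hypotheses of Proposition 3. It depends only on the spectrum of $G_n$.

Since $SK\le\sqrt n/B$, Corollary 1 applies with $\varepsilon=1/S$. It gives $\mathbb P_S(\mathcal A)\ge1/2$ for every regular $\beta$. Cauchy–Schwarz, applied to the Gaussian likelihood ratio, gives $\mathbb P_S(\mathcal A)^2\le e^{|\mu|^2}\mathbb P_0(\mathcal A)$. By (5) and Lemma 1,
$$\mathbb P(\mathcal A)\ge e^{-CS^2L}.$$

In (23), let $\psi$ be the indicator that $\rho=e^{-3/K}x$ lies in $[1+2\eta,1+3\eta]$ and that the remaining spectrum satisfies $\mathcal A$. The remaining eigenvalues are then smaller than $x$ in modulus, so the sum in (23) has at most one nonzero term. If it has one, Proposition 3 gives an admissible matrix with the spectrum of $e^{-3/K}\tilde G$. This spectrum is almost surely simple, so the two matrices are similar. Hence the left side of (23) is at most $\pi_{n+1}$.

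On $\mathcal A$ and for these $x$,
$$|\det(xI-G_n)|=x^n|f(1/\rho)|\ge x^ne^{-CSL}.$$
Also $1\le x\le1+4\eta$, and $e^{n(1-x^2)/2}x^n\ge e^{-n(x-1)^2}$. Therefore
$$\pi_{n+1}\ge\eta\exp(-16n\eta^2-CS^2L)\ge\exp(-n^{a+11\delta}).$$
As $\delta$ can be arbitrarily small, the theorem follows. ∎

## VI. Application to Stable Systems

Let $A_0=G_p-rI$ with $r>1$ fixed, as in [7]. This matrix is Hurwitz with probability tending to one [17]. The matrices in the lower bound above have spectral radius $1+o(1)$. Thus Assumption 1 has probability $\exp(-p^{1/4+o(1)})$ even after conditioning on stability. Nevertheless, a few additional states restore it.

**Corollary 2.** *For every $\alpha\in(0,1)$ there are deterministic matrices $C_p$, of order at most $p^\alpha$ and spectral radius $1+o(1)$, such that $\operatorname{diag}(G_p,C_p)$ is similar to a nonnegative matrix with probability tending to one.*

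*Proof.* Use (18) with $\gamma=1$, $\delta=\alpha/100$, $n=p+\lfloor p^\alpha\rfloor-1$ and $K=\lceil B^3\rceil$. Let $\hat f(z)=\det(I-ze^{-3/K}G_p)$. Apply Lemma 1 and Corollary 1 in dimension $p$, under $\mathbb P_0$, with $\varepsilon=1/S$. With probability tending to one, $\hat f$ has no zero in the closed unit disc, and $-\log\hat f$ satisfies the bounds (19) with $B/2$ in place of $B$.

Put $m=\lceil S^4\rceil$ and $\check f=(1-S\Sigma/m)^m$. This polynomial has no zero in the closed unit disc, and its degree is $2Km\le CB^{21}\le n-p$. Moreover,
$$\|\log\check f+S\Sigma\|_1\le CL^2/S^2\le K^{-1/2}.$$
Thus Proposition 3 applies to $f=\hat f\check f$ with $\rho=1+2\eta$.

Let $e^{-3/K}C_p$ be the companion matrix of $(\lambda-\rho)\lambda^{n-p}\check f(1/\lambda)$. Then $C_p$ has order $\lfloor p^\alpha\rfloor$ and spectral radius $e^{3/K}\rho=1+o(1)$. Almost surely, the spectrum of $G_p$ is simple and disjoint from that of $C_p$, so $e^{-3/K}\operatorname{diag}(G_p,C_p)$ is nonderogatory. The Hessenberg matrix of Proposition 3 is also nonderogatory and has the same characteristic polynomial. The two are therefore similar. ∎

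Consequently, with probability tending to one, appending the decoupled dynamics $\dot w=(C_p-rI)w$ gives a nominal matrix that is Hurwitz and satisfies Assumption 1. This concerns the existence of Metzler coordinates. It does not bound their condition number or the width of the predicted intervals.

## Conclusion

For a Gaussian state matrix of order $p$, constant Metzler coordinates exist with probability $\exp(-p^{1/4+o(1)})$, and nonnegative coordinates with probability $\exp(-p^{1/3+o(1)})$. An extension by at most $p^\alpha$ states, for any fixed $\alpha>0$, makes both typical. The $p^{o(1)}$ factors in the exponents, and the case of non-Gaussian entries, remain open.
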